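# Output-Feedback Controller Synthesis from Noisy Input-Output Data for Autoregressive Systems of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven output-feedback synthesis for multivariable autoregressive systems with a disturbance in every equation. Besides the lag, a bound is given on the order, by which we mean the sum of the lags of the equations. This makes the set of consistent models nonconvex in general. For data that define a bounded ellipsoid of models with nonempty interior and satisfy a nonsingularity condition, we obtain a necessary and sufficient convex condition for dissipativity or $H_2$ synthesis with a common quadratic certificate. Its complexity depends on the number $s$ of distinct lags in a consistent model of least order. The condition can be tested in polynomial time for fixed $s$, while the general problem is coNP-hard. Explicit linear matrix inequalities are lossless for $s=1$. They are tight up to a dilation of the ellipsoid by $1+\sqrt2$ for $s=2$, and by $O(s)$ in general. We also determine when the order bound is needed. For white noise, long exciting experiments and high signal-to-noise ratio, an excess $h$ in both the order and the lag allows stabilization if the noise energy is overestimated by a factor below $1+1/h$, and rules it out above this factor. With the correct order, the proposed inequalities tolerate any fixed factor.

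## I. INTRODUCTION

This paper concerns controller synthesis from data for systems in autoregressive (AR) form

$$y(t)+A_1y(t-1)+\dots+A_ly(t-l)=B_0u(t)+\dots+B_lu(t-l)+w(t),\tag{1}$$

with output $y(t)\in\mathbb R^p$, input $u(t)\in\mathbb R^m$ and disturbance $w(t)\in\mathbb R^p$. The coefficients are unknown, but a recorded trajectory and a quadratic bound on the disturbance are available. Following the informativity approach [2], we seek one controller for all models consistent with this information.

The usual route takes the last $l$ samples as the state and applies the matrix S-lemma [3], [4]. It is suited to plants of order $pl$. For plants of smaller order the noise-free data matrix loses rank, and two remedies have been proposed:

- Alsalti, Lopez and Müller [5] remove the redundant state directions. Kristović, Jokić and Lazar [1], [6] do this by projecting onto the span of the data, and obtain lossless conditions for dissipativity and $H_2$ performance.
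- Li, Bisoffi, De Persis and Monshizadeh [7] restore the rank by appending an auxiliary system.

If the disturbance acts in every equation, the data matrix typically has full rank and the projection in [1] removes nothing. The difficulty then seems to have disappeared, but it persists. An equation of lag less than $l$ can be multiplied by a polynomial with an unstable root. This changes the residual only by a bounded factor, however strong the signal is. When the noise bound has enough slack, the resulting unstabilizable model is consistent, and every method that certifies all consistent models of lag $l$ must fail.

The missing information is the order. A bound on it is a family of rank constraints with unknown kernels, to which the matrix S-lemma does not apply. We solve the resulting synthesis problem under two nondegeneracy conditions on the data (Assumptions III.1 and III.2), within the controller class and the common quadratic certificates used in [1].

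1. The least order of a consistent model containing a prescribed equation is obtained by counting signs of explicit quadratic forms (Theorem IV.1).
2. This yields an exact convex synthesis condition, and linear matrix inequalities (LMIs) whose conservatism is bounded in terms of the number $s$ of distinct lags only (Theorem IV.4). A generic plant has at most two distinct lags.
3. The exact condition is tractable for fixed $s$, and the problem is coNP-hard in general (Theorem IV.5).
4. For white noise, in the limit of long experiments and small noise, we find the sharp amount of slack that an overestimated order tolerates. With the correct order the LMIs are feasible for every fixed slack (Theorem V.1).

The closest earlier work is as follows. Camlibel and Rapisarda [8] compute the least order from noise-free data. Dinh et al. [9] note the common-factor obstruction for noise-free single-output data and exploit delay structure against it. Priors described by given multiplier classes are treated in [10]. Our model class is known in statistics as nested reduced-rank autoregression [11]. The use of indefinite forms for minimal-rank approximation is due to van der Veen and Dewilde [12], [13], and as a statement about matrices, Theorem IV.1(i) is a variant of their results. The Gaussian step in Lemma II.2 follows [14], and the use of MAX-CUT follows [20]. To our knowledge, the formula with a prescribed equation, the resulting synthesis theory and the threshold are new.

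*Notation.* We write $\operatorname{He}\{M\}=M+M^\top$ and $\langle M,\Xi\rangle=\operatorname{tr}(M\Xi)$. The symbol $\operatorname{col}$ stacks its arguments, $\star$ marks blocks given by symmetry, $\|\cdot\|$ is the spectral norm and $q^{-1}$ is the delay.

## II. PRELIMINARIES

### A. Dissipativity and $H_2$ performance

Consider $x^+=Ax+Bw$, $z=Cx+Dw$, and the supply $-(w^\top Qw+2w^\top Sz+z^\top Rz)$ with $R=R_1^\top R_1$. By a Schur complement, strict dissipativity with a positive definite storage $x^\top\tilde P^{-1}x$ is equivalent to

$$\begin{pmatrix}\tilde P&A\tilde P&B&0\\ \star&\tilde P&-\tilde PC^\top S^\top&\tilde PC^\top R_1^\top\\ \star&\star&-Q-\operatorname{He}\{SD\}&D^\top R_1^\top\\ \star&\star&\star&I\end{pmatrix}\succ0 .\tag{2}$$

This implies stability. The $H_\infty$ level $\gamma$ corresponds to $Q=-\gamma^2I$, $S=0$, $R_1=I$. The system is stable with $H_2$ norm below $\mu$ if and only if some $\tilde P,\Psi$ satisfy

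$$\begin{pmatrix}\tilde P-BB^\top&A\tilde P\\ \star&\tilde P\end{pmatrix}\succ0,\qquad \begin{pmatrix}\Psi-DD^\top&C\tilde P\\ \star&\tilde P\end{pmatrix}\succ0,\qquad \operatorname{tr}\Psi<\mu^2 .\tag{3}$$

### B. Nonpositive subspaces

Given a quadratic form and a subspace $\mathcal U$, let $\operatorname{ind}(\mathcal U)$ be the number of nonpositive eigenvalues of the form restricted to $\mathcal U$. A subspace is *nonpositive* if the form is nonpositive on it. The following fact is standard.

**Lemma II.1.** *Every nonpositive subspace of $\mathcal U$ has dimension at most $\operatorname{ind}(\mathcal U)$, and lies in a nonpositive subspace of $\mathcal U$ of exactly this dimension.*

*Proof.* Add the kernel of the form to the subspace and pass to the quotient by this kernel. In suitable coordinates the form is $|b|^2-|a|^2$, and the subspace is the graph of a contraction $a\mapsto b$ defined on a subspace. Extend the contraction by zero on the orthogonal complement of its domain. ∎

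### C. A rounding lemma

Put

$$\vartheta_s=\cot\frac{\pi}{4s}\quad(1\le s\le4),\qquad \vartheta_s=100s\quad(s\ge5).\tag{4}$$

In particular, $\vartheta_1=1$ and $\vartheta_2=1+\sqrt2$.

**Lemma II.2.** *Let $M$ be symmetric, $M_j^\pm\succeq0$ for $j=1,\dots,s$, and $0\neq\Xi\succeq0$. Suppose that $\langle M,\Xi\rangle\le0$ and $\langle M_j^+-M_j^-,\Xi\rangle\le0$ for all $j$. Then some nonzero $\omega\in\operatorname{im}\Xi$ satisfies $\omega^\top M\omega\le0$ and $\omega^\top M_j^+\omega\le\vartheta_s^2\,\omega^\top M_j^-\omega$ for all $j$.*

*Proof.* Restrict everything to $\operatorname{im}\Xi$. If $s\le4$, minimize $\langle M,\cdot\rangle$ over the positive semidefinite matrices that have the same trace as $\Xi$ and the same products with all $M_j^+-M_j^-$. By [15], an extreme minimizer has rank $\varrho$ with $\varrho(\varrho+1)/2\le s+1$, so $\varrho\le2$. Replace $\Xi$ by this minimizer. For every $s$, a restriction and a congruence now reduce the claim to $\Xi=I_\varrho$.

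Let $\lambda_j^+$ and $\lambda_j^-$ be the traces of the positive and negative parts of $D_j=M_j^+-\vartheta_s^2M_j^-$. We have $\lambda_j^+\le\operatorname{tr}M_j^+$ and $\lambda_j^--\lambda_j^+\ge(\vartheta_s^2-1)\operatorname{tr}M_j^+$. Hence $\lambda_j^-\ge\vartheta_s^2\lambda_j^+$. Indices with $\lambda_j^+=0$ can be ignored.

The case $\varrho=1$ is immediate. If $\varrho=2$ and $s\le4$, the lines through the origin form a circle of length $\pi$. The form $M$ is nonpositive on a closed arc of length at least $\pi/2$. Each $D_j$ is positive only on an open arc of length at most $2\arctan(1/\vartheta_s)=\pi/(2s)$. These $s$ open arcs cannot cover the closed one.

For $s\ge5$, let $\omega$ be standard Gaussian. If $X=\sum_i\mu_i\omega_i^2$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$, then $\Pr(X\le\delta)\le e^{t\delta}(1+2t)^{-1/2}$ for $t>0$. Taking $t=1/(2\delta)$ bounds this by $\sqrt{e\delta}$. The positive and negative parts of $\omega^\top D_j\omega$ are independent. Conditioning on the former and using Jensen's inequality gives
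$$\Pr(\omega^\top D_j\omega>0)\le\sqrt{e\lambda_j^+/\lambda_j^-}\le\sqrt e/\vartheta_s.$$

The centered variable $\psi=\omega^\top M\omega-\operatorname{tr}M$ satisfies $\mathbb E\psi^4\le15(\mathbb E\psi^2)^2$. If $M\ne0$, normalize $\mathbb E\psi^2=1$. The Hölder and Cauchy–Schwarz inequalities give $15^{-1/2}\le\mathbb E|\psi|\le2\Pr(\psi<0)^{1/2}$. Thus $\Pr(\omega^\top M\omega\le0)\ge1/60>s\sqrt e/\vartheta_s$, and a union bound completes the proof. ∎

## III. PROBLEM DEFINITION

### A. The plant, its order and the controller

Let $v=\operatorname{col}(y,u)$ and $\chi(t)=\operatorname{col}(v(t-1),\dots,v(t-l))$. We write (1) as

$$y(t)=\theta\operatorname{col}(u(t),\chi(t))+w(t),\qquad\theta=(\theta_0\ \ \theta_1\ \cdots\ \theta_l)\in\mathbb R^{p\times\nu},\tag{5}$$

where $\theta_0=B_0$ and $\theta_k=(-A_k\ \ B_k)$. Equivalently, $H_\theta(q^{-1})v=w$ with $H_\theta(\xi)=(I\ \ {-\theta_0})-\sum_{k\geq1}\theta_k\xi^k$.

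For $1\le k\le l$, the *tail* of $\theta$ is $\theta_{[k]}=(\theta_k\cdots\theta_l)$. The same subscript denotes the corresponding subvector of $x\in\mathbb R^\nu$ and the corresponding trailing principal submatrix of a $\nu\times\nu$ matrix.

The scalar equation $c^\top H_\theta$ has degree less than $k$ exactly when $c^\top\theta_{[k]}=0$. An orthonormal basis adapted to these nested kernels gives $p$ equations with *lags* $l_1\le\dots\le l_p$, of which $\operatorname{rank}\theta_{[k]}$ are at least $k$. We define the *order* by

$$\operatorname{ord}\theta=\sum_{i=1}^pl_i=\sum_{k=1}^l\operatorname{rank}\theta_{[k]}.\tag{6}$$

We call $\theta$ *minimal* if the leading coefficients of these $p$ equations are linearly independent and $H_\theta(\xi)$ has full row rank for all $\xi\in\mathbb C$. Every proper rational transfer matrix has a minimal model. Its lags are the observability indices and its order is the McMillan degree [16]. For other models, (6) can exceed the McMillan degree.

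As in [1], the controller is $u=K\chi$, which is a strictly proper output feedback of lag $l$. The performance output is $z=C_z\chi+D_zu+Dw$, with known matrices. Write the shift as $\chi^+=\bar A\chi+\bar Bu+Ey$, where $E=\operatorname{col}(I_p,0)$. The closed loop then has the matrices

$$A=A_\theta:=\bar A+\bar BK+E\theta\operatorname{col}(K,I),\qquad B=E,\qquad C=C_z+D_zK.\tag{7}$$

### B. The set of plants consistent with data

Let $Y$, $Z$ and $W$ have the columns $y(t)$, $\operatorname{col}(u(t),\chi(t))$ and $w(t)$ for $t=0,\dots,N-1$, so that $Y=\theta Z+W$. The unknown $W$ obeys

$$(I\ \ W)\,\Phi\,(I\ \ W)^\top\succeq0,\tag{8}$$

where $\Phi$ is known and $\Phi_{22}\prec0$. The consistent models therefore form the set $\Sigma=\{\theta:(I\ \ \theta)G(I\ \ \theta)^\top\preceq0\}$, where

$$G=\begin{pmatrix}G_{11}&G_{12}\\G_{12}^\top&G_{22}\end{pmatrix}=-\begin{pmatrix}I&Y\\0&-Z\end{pmatrix}\Phi\begin{pmatrix}I&Y\\0&-Z\end{pmatrix}^\top.\tag{9}$$

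**Assumption III.1.** $\Sigma$ is bounded and has nonempty interior. Equivalently, $G_{22}\succ0$ and $\Omega:=G_{12}G_{22}^{-1}G_{12}^\top-G_{11}\succ0$.

With $\hat\theta=-G_{12}G_{22}^{-1}$, define

$$\Sigma(\rho)=\{\theta:(\theta-\hat\theta)G_{22}(\theta-\hat\theta)^\top\preceq\rho^2\Omega\}.\tag{10}$$

Then $\Sigma=\Sigma(1)$, and $\Sigma(\rho)$ is its dilation by $\rho$ about its center. The lower right block of $G^{-1}$ is

$$\Lambda=G_{22}^{-1}-\hat\theta^\top\Omega^{-1}\hat\theta.\tag{11}$$

**Assumption III.2.** The matrices $\Lambda_{[1]},\dots,\Lambda_{[l]}$ are nonsingular.

Among the dilations of a given ellipsoid, this excludes only finitely many. Assumption III.1 excludes disturbances confined to a proper subspace of the equations, which [1] allows.

### C. The control problem

Given an order bound $n$, let $\Sigma_n=\{\theta\in\Sigma:\operatorname{ord}\theta\le n\}$, and define $\Sigma_n(\rho)$ likewise. The bound $n=pl$ imposes no restriction. The individual lags, and the directions of the short equations, are unknown.

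**Problem III.3.** Find $K$ and

*a)* one matrix $\tilde P$ such that (7) satisfies (2) for all $\theta\in\Sigma_n$; or

*b)* one pair $\tilde P,\Psi$ such that (7) satisfies (3) for all $\theta\in\Sigma_n$.

The problem *at radius $\rho$* has $\Sigma_n(\rho)$ in place of $\Sigma_n$.

## IV. CONTROLLER SYNTHESIS

### A. The equations of the models of bounded order

Let $r_k$ be the number of negative eigenvalues of $\Lambda_{[k]}$. Put $r_0=p$ and $n_{\min}=r_1+\dots+r_l$. For $\eta=(c,x)\in\mathbb R^p\times\mathbb R^\nu$, define

$$\begin{aligned}g_0(\eta)&=\eta^\top G\eta=(x-\hat\theta^\top c)^\top G_{22}(x-\hat\theta^\top c)-c^\top\Omega c,\\ g_k(\eta)&=x_{[k]}^\top\Lambda_{[k]}^{-1}x_{[k]},\qquad k=1,\dots,l.\end{aligned}\tag{12}$$

We say that $\theta$ *contains the equation* $\eta$ if $x=\theta^\top c$.

**Theorem IV.1.** *Let Assumption III.1 hold.*

*(i) The least order of a model in $\Sigma$ is $n_{\min}$.*

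*(ii) Let Assumption III.2 also hold. Some model in $\Sigma$ contains $\eta$ if and only if $g_0(\eta)\le0$. In that case, the least order of such a model is*

$$n_{\min}+\#\{k\ge1:g_k(\eta)>0\}.\tag{13}$$

The theorem follows at once from the next lemma, which does not require Assumption III.2.

**Lemma IV.2.** *Let Assumption III.1 hold.*

*(a) Every $\theta\in\Sigma$ has $\operatorname{rank}\theta_{[k]}\ge r_k$ for all $k$, and some $\theta\in\Sigma$ attains equality for all $k$.*

*(b) If $g_0(\eta)\le0$, then some $\theta\in\Sigma$ contains $\eta$ and has $\operatorname{rank}\theta_{[k]}\le r_k+1$ for all $k$, with $\operatorname{rank}\theta_{[k]}=r_k$ whenever $\Lambda_{[k]}$ is nonsingular and $g_k(\eta)\le0$.*

*(c) If $\theta\in\Sigma$ contains $\eta$, then $g_0(\eta)\le0$. If moreover $\Lambda_{[k]}$ is nonsingular and $\operatorname{rank}\theta_{[k]}=r_k$, then $g_k(\eta)\le0$.*

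*Proof.* All indices refer to the form $g_0$, and the whole space has index $p$. Since $G_{22}\succ0$, a nonpositive subspace meets $\{c=0\}$ only at the origin. Hence $\theta\mapsto\mathcal N_\theta=\{(c,\theta^\top c):c\in\mathbb R^p\}$ is a bijection from $\Sigma$ onto the nonpositive subspaces of dimension $p$. The subspaces $\mathcal U_k=\{(c,x):x_{[k]}=0\}$ increase with $k$, and
$$\operatorname{rank}\theta_{[k]}=p-\dim(\mathcal N_\theta\cap\mathcal U_k).$$

Let $V_k=(G_{22}^{-1})_{[k]}$ and $T_k=\Omega^{-1/2}\hat\theta_{[k]}V_k^{-1/2}$. Then

$$\Lambda_{[k]}=V_k^{1/2}(I-T_k^\top T_k)V_k^{1/2},\tag{14}$$

so $r_k$ counts the singular values of $T_k$ above one. Complete the square in the entries of $x$ outside $x_{[k]}$. This shows that $g_0$ on $\mathcal U_k$ is congruent to the direct sum of a positive definite form and $T_kT_k^\top-I$. Therefore $\operatorname{ind}(\mathcal U_k)=p-r_k$, which proves the inequality in (a).

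Suppose that $\Lambda_{[k]}$ is nonsingular and $\eta\notin\mathcal U_k$. The vector $\eta'=G^{-1}\operatorname{col}(0,\Lambda_{[k]}^{-1}x_{[k]})$ has the same tail as $\eta$, is $G$-orthogonal to $\mathcal U_k$, and satisfies $g_0(\eta')=g_k(\eta)$. Consequently

$$\operatorname{ind}(\mathcal U_k+\mathbb R\eta)=\begin{cases}p-r_k+1,&g_k(\eta)\le0,\\p-r_k,&g_k(\eta)>0.\end{cases}\tag{15}$$

Now let $g_0(\eta)\le0$. Repeated use of Lemma II.1 gives nonpositive subspaces
$$\mathbb R\eta\subseteq\mathcal N_1\subseteq\dots\subseteq\mathcal N_l\subseteq\mathcal N_\theta,$$
with $\mathcal N_k\subseteq\mathcal U_k+\mathbb R\eta$ and $\dim\mathcal N_k=\operatorname{ind}(\mathcal U_k+\mathbb R\eta)\ge p-r_k$. If $\eta\in\mathcal U_k$, then $\mathcal N_k\subseteq\mathcal U_k$, so $\operatorname{rank}\theta_{[k]}=r_k$. Otherwise $\dim(\mathcal N_\theta\cap\mathcal U_k)\ge\dim\mathcal N_k-1$. Together with (15), this proves (b). The choice $\eta=0$ completes (a).

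The first claim in (c) is clear. The second is trivial if $\eta\in\mathcal U_k$. Otherwise $(\mathcal N_\theta\cap\mathcal U_k)+\mathbb R\eta$ is nonpositive and has dimension $p-r_k+1$, and (15) applies. ∎

By (a), $r_0\ge r_1\ge\dots\ge r_l$, and all consistent models of least order have the same lags. Let $s$ be the number of distinct lags of these models. Equivalently, $s$ is the number of distinct positive values among $r_0,\dots,r_l$.

For $n\ge n_{\min}$, let $\mathcal J$ be the family of sets $J\subseteq\{0,\dots,l\}$ such that

- $0\in J$, and $J$ omits at most $n-n_{\min}$ indices;
- if $k\in J$, $k<l$ and $r_{k+1}=r_k$, then $k+1\in J$.

An index $k\in J$ is *leading* if it is the smallest element of $J$ with its value of $r_k$. A set $J$ is determined by its leading indices. There are at most $s+1$ of them, and $|\mathcal J|\le(l+1)^s$. If $n=n_{\min}$, the only member of $\mathcal J$ is $\{0,\dots,l\}$.

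**Lemma IV.3.** *Under Assumptions III.1 and III.2, a model in $\Sigma_n$ contains $\eta$ if and only if, for some $J\in\mathcal J$, we have $g_k(\eta)\le0$ for all $k\in J$. It suffices to check the leading indices of $J$.*

*Proof.* Suppose that the leading inequalities hold. The ranks of the tails are nonincreasing and at most $p$. So the model from Lemma IV.2(b) has $\operatorname{rank}\theta_{[k]}=r_k$ for all positive $k\in J$, and its order is at most $n$. By Lemma IV.2(c), the other inequalities in $J$ hold too.

Conversely, if a model in $\Sigma_n$ contains $\eta$, take $J=\{k:g_k(\eta)\le0\}$. It has the first property by (13), and the second by the rank argument just given. ∎

### B. Synthesis conditions

Substitute $\tilde K=K\tilde P$. In case *b)*, stack the inequalities (3) block diagonally. In both cases the requirement on the model $\theta$ becomes

$$\mathcal L+\operatorname{He}\{\mathcal E\theta\mathcal R\}\succ0.\tag{16}$$

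Here $\mathcal L$ is the matrix in (2) or (3), with $B=E$, with $A\tilde P$ replaced by $\bar A\tilde P+\bar B\tilde K$, and with $C\tilde P$ replaced by $C_z\tilde P+D_z\tilde K$. The other factors are
$$\mathcal E=\operatorname{col}(E,0,\dots,0),\qquad\mathcal R=\big(0\ \ \operatorname{col}(\tilde K,\tilde P)\ \ 0\cdots0\big).$$

For vectors $\omega=(\zeta,x)$, define symmetric matrices $M$ and $G_k$ by
$$M=\begin{pmatrix}\mathcal L&\mathcal R^\top\\\mathcal R&0\end{pmatrix},\qquad\omega^\top G_k\omega=g_k(\mathcal E^\top\zeta,x),\quad k=0,\dots,l.$$
The matrix $M$ is affine in the decision variables $\tilde P,\tilde K,\Psi$. The matrices $G_k$ are fixed by the data.

**Theorem IV.4.** *Let Assumptions III.1 and III.2 hold, let $n\ge n_{\min}$, and fix the decision variables.*

*(i) They solve Problem III.3, with $K=\tilde K\tilde P^{-1}$, if and only if, for every $J\in\mathcal J$,*

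$$\omega^\top M\omega>0\quad\text{for all }\omega\ne0\text{ such that }\omega^\top G_k\omega\le0,\ k\in J.\tag{17}$$

*(ii) They solve Problem III.3 if there are scalars $\alpha_{J,k}\ge0$ such that*

$$M+\sum_{k\in J}\alpha_{J,k}G_k\succ0\qquad\text{for all }J\in\mathcal J.\tag{18}$$

*(iii) If they solve Problem III.3 at radius $\vartheta_s$, then (18) holds for some $\alpha_{J,k}\ge0$.*

The LMIs (18) are thus necessary and sufficient for $s=1$, and tight within the factor $1+\sqrt2$ for $s=2$. For $n=n_{\min}$ they form a single LMI. Keeping only the multiplier of $G_0$ gives the usual test for the whole of $\Sigma$, so (18) is never more conservative than that test.

*Proof of Theorem IV.4.* If $x=\theta^\top\mathcal E^\top\zeta$, then $\omega^\top M\omega$ is the quadratic form of (16) evaluated at $\zeta$. A nonzero $\omega$ with $\omega^\top G_0\omega\le0$ has $\zeta\ne0$. Hence (i) follows from Lemma IV.3, and (ii) follows from (i).

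For (iii), write $\vartheta=\vartheta_s$ and suppose that (18) has no solution for some $J$. Separate the convex set $\{M+\sum_{k\in J}\alpha_kG_k:\alpha_k\ge0\}$ from the open cone of positive definite matrices. This gives $0\neq\Xi\succeq0$ with $\langle M,\Xi\rangle\le0$ and $\langle G_k,\Xi\rangle\le0$ for $k\in J$.

We split each form as $g_k=g_k^+-g_k^-$. For $k=0$, use the two terms in (12). For $k\ge1$, let $\tau_i$ be the eigenvalues of $T_k^\top T_k$, and let $a_i$ be the coordinates of $V_k^{-1/2}x_{[k]}$ in a corresponding orthonormal eigenbasis. Put
$$g_k^+=\sum_{\tau_i<1}\frac{a_i^2}{1-\tau_i},\qquad g_k^-=\sum_{\tau_i>1}\frac{a_i^2}{\tau_i-1}.$$

At most $s$ leading indices have $r_k>0$, and we apply Lemma II.2 to these. If $r_k=0$ and $k\in J$, then $G_k\succeq0$, so $G_k$ vanishes on $\operatorname{im}\Xi$. We obtain $\omega=(\zeta,x)\ne0$ with $\omega^\top M\omega\le0$, such that $\eta=(\mathcal E^\top\zeta,x)$ satisfies
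$$g_k^+(\eta)\le\vartheta^2g_k^-(\eta)\quad\text{for every leading }k\in J.$$

Let a superscript $\vartheta$ mark the quantities that belong to $\Sigma(\vartheta)$. We have $g_0^\vartheta(\eta)=g_0^+(\eta)-\vartheta^2g_0^-(\eta)\le0$, and in particular $\zeta\ne0$. The dilation replaces each $\tau_i$ by $\tau_i/\vartheta^2$, so $r_k^\vartheta\le r_k$.

Let $k\ge1$ be leading. If $r_k^\vartheta=r_k$, then no $\tau_i$ lies in $[1,\vartheta^2]$. In that case $\Lambda^\vartheta_{[k]}$ is nonsingular, and termwise comparison gives
$$g_k^\vartheta(\eta)=\sum_i\frac{a_i^2}{1-\tau_i/\vartheta^2}\le g_k^+(\eta)-\vartheta^2g_k^-(\eta)\le0.$$
Otherwise $r_k^\vartheta+1\le r_k$.

In either case, Lemma IV.2(b) applied to $\Sigma(\vartheta)$ gives a model $\theta$ containing $\eta$, with $\operatorname{rank}\theta_{[k]}\le r_k$ at all positive leading indices. The same bound then holds at all positive $k\in J$. At the remaining indices the rank is at most $r_k+1$. Hence $\theta\in\Sigma_n(\vartheta)$. This model violates (16) at $\zeta$, which is a contradiction. ∎

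### C. Complexity of the exact condition

Let $f$ be the minimum of $\omega^\top M\omega$ over all unit vectors that satisfy the constraints in (17) for some $J\in\mathcal J$. It is a concave function of the decision variables, and it is positive exactly at the solutions of Problem III.3.

**Theorem IV.5.** *Consider rational instances satisfying Assumptions III.1 and III.2, with $n\ge n_{\min}$.*

*(i) For fixed $s$, the inequality $f>0$ at a rational point can be decided in polynomial time. On a given rational box, $f$ can be maximized to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

*(ii) For unrestricted $s$ and general $\Phi$, deciding the solvability of Problem III.3a is coNP-hard, even for $m=1$ and $n=n_{\min}$. More precisely, it is NP-hard to distinguish between the following cases:*

- *with $K=0$, the models in $\Sigma_n$ have a common quadratic Lyapunov function;*
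- *$\Sigma_n$ contains an unstable model in which $u$ does not appear.*

*Proof of (i).* Real solvability of a fixed number of rational quadratic equations is decidable in polynomial time; see [17], and [18] for the bit complexity. By Lemma IV.3, with squared slack variables, the test $f\le t$ reduces to at most $(l+1)^s$ systems of at most $s+3$ quadratic equations. Bisection therefore evaluates $f$ to any accuracy in polynomial time. A concave function with such an evaluation oracle can be maximized approximately over a box in polynomial time [19, Theorem 4.3.13].

*Proof of (ii).* Take the oriented incidence matrix of a graph, pad it with zeros, and scale it rationally. This turns a MAX-CUT instance into a matrix $\Gamma\in\mathbb Q^{(p-1)\times(p-1)}$ for which we must distinguish between
$$\max_{\|\delta\|_\infty\le1}|\Gamma\delta|\le1-\epsilon\qquad\text{and}\qquad\max_{\|\delta\|_\infty\le1}|\Gamma\delta|\ge1+\epsilon.$$
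Here $1/\epsilon$ and $\|\Gamma\|$ are polynomially bounded in $p$.

Let $e_i$ be the unit vectors of $\mathbb R^p$. Put $\Gamma_i=e_1e_p^\top$ for $i<p$, and $\Gamma_p=\operatorname{diag}(\Gamma,0)$. Each $\Gamma_i$ has a zero last row. An *ideal model* is $y(t)=A^\beta y(t-1)$, where row $i$ of $A^\beta$ is $\beta_i^\top\Gamma_i$ with $|\beta_i|\le1$. Equivalently,
$$A^\beta=\begin{pmatrix}0&\delta\\b^\top\Gamma&0\end{pmatrix},\qquad\|\delta\|_\infty\le1,\quad|b|\le1.$$

*The ellipsoid.* Take $m=1$, $l=p+1$ and a small rational $\tau>0$. Put $\lambda=1+\tau^{-p-1}$ and $\varsigma=\tau/(\lambda+1)$, and define

$$\Sigma=\{D_\tau(\bar\theta+\Delta)(\varsigma I+L):\|\Delta\|\le1\},\qquad D_\tau=\operatorname{diag}(\tau,\dots,\tau^p).\tag{19}$$

The only nonzero entry in row $i$ of $\bar\theta$ is $\lambda$, in the column of $y_p(t-i-1)$. We call these columns pivots. The only nonzero blocks of $L$ are $\tau^{-j}\Gamma_j$ for $j=1,\dots,p$, in the rows of $y(t-j-1)$ and the columns of $y(t-1)$.

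Since $\varsigma I+L$ is invertible and block lower triangular, the tails of a model have the same ranks as those of $\bar\theta+\Delta$. For the same reason, $\Lambda_{[k]}$ is congruent to $I-\bar\theta_{[k]}^\top\bar\theta_{[k]}$. Both assumptions therefore hold, and $r_k=\operatorname{rank}\bar\theta_{[k]}$. Set $n=n_{\min}$.

The set (19) arises from data. Let $u$ be a unit impulse at time $0$, let $y_i$ be a unit impulse at time $il$, and take $N=\nu$. Then $Z$ is a permutation matrix, and the substitution $\theta=(Y-W)Z^{-1}$ turns (19) into (8) with a rational $\Phi$.

*Comparison with the ideal models.* Since $\bar\theta L=0$, a model in (19) is within $\tau$ of $D_\tau\Delta L$. That matrix is supported on the columns of $y(t-1)$, where its row $i$ is $\sum_j\tau^{i-j}\Delta_{ij}\Gamma_j$. Here $\Delta_{ij}$ is the part of row $i$ of $\Delta$ that multiplies $y(t-j-1)$.

If the model is in $\Sigma_n$, then $(\bar\theta+\Delta)_{[j+1]}$ has rank $p-j+1$. Its square submatrix in rows $j,\dots,p$ and the pivot columns has an inverse of norm at most $\tau^{p+1}$, and the Schur complement of this submatrix vanishes. So the part of the tail in rows $i<j$ and nonpivot columns has norm at most $\tau^{p+1}$. As $\Gamma_j$ has a zero last row, $|\Delta_{ij}\Gamma_j|\le\tau^{p+1}\|\Gamma_j\|$ for $i<j$. Every model in $\Sigma_n$ is therefore within $\tau\operatorname{poly}(p)$ of the ideal model with $\beta_i^\top=\Delta_{ii}$.

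Conversely, given $\beta$, let $\Delta_{ii}=\beta_i^\top$ be the only nonzero blocks of $\Delta$. This gives a model in $\Sigma_n$ that does not involve $u$ and is within $\tau$ of the ideal model.

*The two cases.* If the maximum is at least $1+\epsilon$, some ideal model has $\det(I-A^\beta)=1-b^\top\Gamma\delta\le-\epsilon$. For small $\tau$, the corresponding model in $\Sigma_n$ has $\det(I+\sum_kA_k\xi^k)<0$ at $\xi=1$. This polynomial has a root in $(0,1)$, so the model is unstable.

If the maximum is at most $1-\epsilon$, write $y=\operatorname{col}(\bar y,y_p)$. The function $V_0(y)=|\Gamma\bar y|^2+(\epsilon/p)|\bar y|^2+y_p^2$ decreases by at least $(\epsilon/p)|y|^2$ in each step of every ideal model. With $K=0$, the function
$$V_0(y(t-1))+\frac{\epsilon}{pl}\Big(\sum_{k=2}^l(l+1-k)|y(t-k)|^2+\sum_{k=1}^l(l+1-k)u(t-k)^2\Big)$$
then decreases by at least $\epsilon|\chi|^2/(pl)$. For small $\tau$ it is a common Lyapunov function on $\Sigma_n$.

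In both cases a $\tau$ with polynomially many digits suffices. Finally, for $z=0$ and $Q=-I$, Problem III.3a is equivalent to stabilization with a common quadratic Lyapunov function. ∎

## V. THE ROLE OF THE ORDER BOUND

Let the true model $\theta^\star$ be minimal, with lags $l_1\le\dots\le l_p\le l$ and order $n^\star\le n$. It need not be stable. Write $H_\star=H_{\theta^\star}$.

The recorded trajectory is $v=\bar v+\sigma\tilde v$. Here $\bar v$ is a deterministic disturbance-free trajectory. We assume that, for large $N$, its input on $[-l,N-1]$ is persistently exciting of order $n^\star+l+1$. The signal $\tilde v$ is the response, with zero input and zero initial state, to independent identically distributed disturbances $\tilde w(t)$, $t\ge-l$, with mean zero and covariance $I$.

The designer uses the bound
$$WW^\top\preceq\kappa N\sigma^2I,\qquad\kappa>1.$$
Define the excess $h=\min\{n-n^\star,\ l-l_1\}$.

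**Theorem V.1.** *The following statements hold on an event whose probability tends to one as $N\to\infty$. Here "small $\sigma$" may depend on $N$ and on the realization of $\tilde w$.*

*(i) If $h(\kappa-1)>1$, then for every $\sigma>0$ the set $\Sigma_n$ contains a model that no controller can stabilize.*

*(ii) If $h(\kappa-1)<1$, then for small $\sigma$ one controller $u=K\chi$ stabilizes all models in $\Sigma_n$.*

*(iii) If $n=n^\star$, then for small $\sigma$ Assumptions III.1 and III.2 hold, $n_{\min}=n^\star$, and (18) is feasible both for an $H_\infty$ level $\gamma$ and for an $H_2$ level $\mu$. These levels depend only on the plant, the performance output, $l$ and $\kappa$.*

Without an order bound we have $h=l-l_1$, which is positive exactly when $n^\star<pl$. Part (i) thus identifies an obstruction that no improvement of the signal-to-noise ratio removes.

After an orthogonal change of the coordinates of $y$ and $w$, we may assume that row $i$ of $H_\star$ has degree $l_i$. We first describe the multiples of $H_\star$.

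**Lemma V.2.** *Suppose that $H_\theta=FH_\star$ for a polynomial matrix $F$. Then $F(0)=I$, column $j$ of $F$ has degree at most $l-l_j$, and $\operatorname{ord}\theta\ge n^\star$. Moreover, $F$ is block lower triangular, with diagonal blocks of degree at most $\min\{\operatorname{ord}\theta-n^\star,\,l-l_1\}$.*

*Proof.* The normalization at $\xi=0$ gives $F(0)=I$. The leading coefficients of the rows of $H_\star$ are independent, so $\deg(f^\top H_\star)=\max_j(\deg f_j+l_j)$ for every polynomial vector $f$. This gives the bound on the columns.

Choose an orthogonal $O$ such that the rows of $OH_\theta$ have the lags $l_1'\le\dots\le l_p'$ of $\theta$. Then $\deg(OF)_{ij}\le l_i'-l_j$, and the entry is zero if this number is negative. Since $OF(0)=O$ is invertible, $l_i'\ge l_i$ for all $i$. Hence $\operatorname{ord}\theta\ge n^\star$.

Cut the index set after each $i$ with $l_i'<l_{i+1}$. Both $OF$ and $O$ are block lower triangular for this partition. Being orthogonal, $O$ is block diagonal, so $F$ is block lower triangular. Within a diagonal block with indices $a,\dots,b$ we have $l_{i+1}\le l_i'$. The degree of that block is therefore at most
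$$l_b'-l_a\le\sum_{i=a}^b(l_i'-l_i)\le\operatorname{ord}\theta-n^\star.$$
It is also at most $l-l_1$. ∎

*Proof of Theorem V.1.* Write $\operatorname{col}(Y,Z)=\bar{\mathcal D}+\sigma\tilde{\mathcal D}$, and let $\Pi$ be the orthogonal projection onto the row space of $\bar{\mathcal D}$. By the fundamental lemma [21], $\bar{\mathcal D}$ has rank $m(l+1)+n^\star$. A dimension count shows that its left kernel consists of the coefficient vectors of the rows $f^\top H_\star$ of degree at most $l$.

Let $\mathcal W$ have the columns $\operatorname{col}(\tilde w(t),\dots,\tilde w(t-l))$ for $t=0,\dots,N-1$. The law of large numbers gives $\mathcal W\mathcal W^\top/N\to I$, while $\mathbb E\operatorname{tr}(\mathcal W\Pi\mathcal W^\top)=p(l+1)\operatorname{rank}\Pi$ is bounded. For each $\epsilon>0$, the event

$$(1-\epsilon)NI\preceq\mathcal W(I-\Pi)\mathcal W^\top\preceq\mathcal W\mathcal W^\top\preceq(1+\epsilon)NI\tag{20}$$

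therefore has probability tending to one. We work on this event, with $\epsilon$ small in terms of $\kappa$ and $h$. In particular, $1+\epsilon<\kappa$, so $\theta^\star$ is an interior point of $\Sigma$.

*Step 1: proof of (i).* Choose $\beta>1$ with $(1+\epsilon)(1+\beta^2/h)\le\kappa$. Put
$$\varphi(\xi)=1-\frac\beta h(\xi+\dots+\xi^h),\qquad F=\operatorname{diag}(\varphi,I).$$
The model $FH_\star$ has lag at most $l$ and order at most $n^\star+h\le n$. Its residual is $\sigma(F_0\cdots F_l)\mathcal W$, where $F_j$ are the coefficients of $F$. Since $\|(F_0\cdots F_l)\|^2=1+\beta^2/h$, the model is consistent by (20).

In this model, the first component of $e=H_\star(q^{-1})v$ obeys $\varphi(q^{-1})e_1=w_1$, whatever the input. As $\varphi(1)<0<\varphi(0)$, there is a root in $(0,1)$. This is an exponentially growing mode that no input affects.

*Step 2: the limit of $\Sigma$.* Fix $N$ and the realization, and let $\sigma\to0$. For $\theta\in\Sigma$, the matrix $\Theta=(I\ \ {-\theta})$ satisfies
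$$\|\Theta\tilde{\mathcal D}(I-\Pi)\|\le\sqrt{\kappa N},\qquad\|\Theta\bar{\mathcal D}\|\le\sigma\big(\sqrt{\kappa N}+\|\Theta\|\|\tilde{\mathcal D}\|\big).$$
By (20) and the description of the left kernel, $(\bar{\mathcal D}\ \ \tilde{\mathcal D}(I-\Pi))$ has full row rank. Hence $\Sigma$ is uniformly bounded for small $\sigma$, and Assumption III.1 holds. By the same two inequalities and (20), every limit point of consistent models satisfies

$$H_\theta=FH_\star,\qquad\|(F_1\cdots F_l)\|^2\le b^2:=\frac{\kappa}{1-\epsilon}-1.\tag{21}$$

Rank is lower semicontinuous, so order bounds pass to the limit.

*Step 3: proof of (ii).* For $\xi\ne0$, an eigenvector of $A_\theta$ with eigenvalue $1/\xi$ has the form $\operatorname{col}(\xi v,\dots,\xi^lv)$, where $H_\theta(\xi)v=0$ and $v$ satisfies the controller equation. The same calculation without the controller shows, by the Hautus test, that the true plant with state $\chi$ is stabilizable, because $H_\star(\xi)$ has full row rank. Fix $K$ that stabilizes it. Then $K$ also stabilizes every model $FH_\star$ with $\det F(\xi)\ne0$ for $|\xi|\le1$.

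Choose $\epsilon$ such that $hb^2<1$. For a limit point of $\Sigma_n$, Lemma V.2 and (21) show that each diagonal block of $F(\xi)$ is within $b\sqrt h<1$ of the identity on the closed unit disc. So $K$ stabilizes all limit points. Stability is an open property, and (ii) follows by compactness.

*Step 4: proof of (iii).* By Step 2 and Lemma V.2, no consistent model has order below $n^\star$ when $\sigma$ is small. Thus $n_{\min}=n^\star$. The interior point $\theta^\star$ lies in $\Sigma(\rho)$ for some $\rho<1$. Theorem IV.1(i), applied to $\Sigma(\rho)$, shows that no $T_k$ has a singular value in $(\rho,1]$. This gives Assumption III.2.

Since $\hat\theta\in\Sigma$, the limit points of $\Sigma(\vartheta_p)$ satisfy (21) with $2\vartheta_pb$ in place of $b$. For those of order at most $n^\star$, Lemma V.2 makes $F$ lower triangular with unit diagonal. Let $\mathcal F$ be the compact set of all models $FH_\star$ with such an $F$ and this norm bound. We show that $K$ gives a common quadratic Lyapunov function on $\mathcal F$.

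The quantities $e_i(t-j)$, $1\le j\le l-l_i$, are linear functions of $\chi(t)$. For $a=0,\dots,p$, let $\mathcal V_a$ be the common kernel of those with $i\le a$, and put $\mathcal V_{p+1}=\{0\}$. Each $\mathcal V_a$ is invariant under $A_{\theta^\star}$, since the true disturbance-free loop has $e(t)=0$. For $\theta\in\mathcal F$,
$$(A_\theta-A_{\theta^\star})\chi(t)=-E\sum_{j\ge1}F_j\,e(t-j).$$
Each $F_j$ with $j\ge1$ is strictly lower triangular, so this map sends $\mathcal V_{a-1}$ into $\mathcal V_a$.

In a basis adapted to these subspaces, all $A_\theta$ are therefore block triangular, with the same stable diagonal blocks and bounded off-diagonal blocks. A block diagonal scaling yields a common quadratic Lyapunov function.

Suitable multiples of its matrix give (2) and (3) on $\mathcal F$ for large $\gamma$ and $\mu$. These strict inequalities persist on a neighborhood of $\mathcal F$, which contains $\Sigma_n(\vartheta_p)$ for small $\sigma$. Since $s\le p$, we have $\vartheta_s\le\vartheta_p$, and Theorem IV.4(iii) gives (18). ∎

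## VI. EXAMPLE

Consider the unstable plant from [7] that is also used in [1], now with a disturbance in both equations:
$$H_\star(\xi)=\begin{pmatrix}1&-\xi&-2\xi&0\\-\xi^2&1-\xi+\xi^2&-\xi+\xi^2&-\xi+\xi^2\end{pmatrix}.$$
It is minimal, with lags $(1,2)$ and order $3$. Theorem V.1 gives the following thresholds for $\kappa$.

| Lag bound $l$ | No order bound | $n=4$ | $n=3$ |
|---|---|---|---|
| 2 | $2$ | $2$ | no limit |
| 3 | $3/2$ | $2$ | no limit |
| 4 | $4/3$ | $2$ | no limit |

The experiments in [1] use the factor $\kappa=1.35$. With this factor, $l=4$ and no order bound, long records are already uninformative at every noise level. Multiplying the first equation by $1-0.34(\xi+\xi^2+\xi^3)$ creates an unstable uncontrollable mode, yet raises the limiting residual energy only by the factor $1.3468$.

For $l=2$, the multiples of $H_\star$ are given by
$$F=\begin{pmatrix}1+a\xi&0\\c\xi&1\end{pmatrix},$$
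and the limiting noise bound is $a^2+c^2\le\kappa-1$. The parameter $a$ creates an uncontrollable mode at $-a$. The bound $n=3$ forces $a=0$. The parameter $c$ remains undetermined, but it changes only the disturbance channel. Here $s=2$, so a single LMI (18) solves the synthesis problem within the factor $1+\sqrt2$.

## VII. CONCLUSIONS

When every equation is disturbed, a plant of order below $pl$ limits the slack in the noise bound that the informativity approach can tolerate, unless the order is used. Under Assumptions III.1 and III.2, we have shown that an order bound can be imposed exactly, and that the resulting synthesis problem with a common quadratic certificate is tractable when the number of distinct lags is fixed.

For $s\ge2$ the LMIs are proved tight only up to $\vartheta_s$, and we do not know the best constants. Disturbances confined to a subspace, and bounds on the McMillan degree in place of (6), are not covered.
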